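# Vector Equilibrium Problems. Local Structure and Residual Convexity of the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weak solution set of a set-valued vector equilibrium problem on a compact convex subset of a locally convex space. The bifunction is jointly lower semi-continuous, cone-convex in its second variable and pseudomonotone. Nothing is assumed about its scalarizations. The solution set need not be convex, but we prove that it is locally acyclic up to line segments of solutions. Consequently, if the bifunction is strictly pseudomonotone, or if the solution set contains no segment, then this set is locally acyclic, has the fixed point property, and is arcwise connected when metrizable. Without strictness, irregular topology forces convexity. For instance, if the solution set is a compactification of a ray, then the remainder is convex.

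**Key words:** Acyclic set, Arcwise connectedness, Convexity, Fixed point property, Pseudomonotonicity, Vector equilibrium problem

## 1. Introduction

For a convex set $D$ and a real function $f$ on $D\times D$ vanishing on the diagonal, the equilibrium problem [2] asks for $x\in D$ with $f(x,y)\ge 0$ for all $y\in D$. If $f$ is continuous, pseudomonotone and convex in $y$, its solutions form a convex set.

Now let $Y$ be ordered by a cone $C$, and let $F:D\times D\to 2^Y$. The vector counterpart is

(VEP) Find $x\in D$ such that $F(x,y)\subset Y\setminus(-\operatorname{int}C)$, $\forall y\in D$.

We denote its solution set by $E$. Fu [7] proved existence theorems for (VEP) with $F=G+H$ and $G$ monotone. He also asserted that $E$ is convex when $F(\cdot,y)$ is natural quasi-$C$-concave. This assertion fails: in Example 1 below, all his hypotheses hold and $E$ is not even arcwise connected. The question behind it remains. How much of the convexity of the scalar case survives?

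The known answers concern connectedness. For vector variational inequalities on compact convex sets, $E$ is arcwise connected in the strongly monotone case [12] and connected in the monotone case [15]. See [5, 8, 9] for further results. These proofs write $E$ as a union of solution sets of scalar problems, which have to be convex or singletons. The usual vector notion of pseudomonotonicity suffices for existence and duality [1, 11], but it does not pass to the scalar problems (Remark 1). We know of no published theorem on the local or arcwise connectedness of $E$ under this notion.

Our answer is that *$E$ can be locally irregular only along line segments of solutions* (Theorem 1). We assume that $D$ is compact and convex, and that $F$ is jointly lower semi-continuous, $C$-convex in $y$ and pseudomonotone. No concavity is needed, and $X\supset D$ and $Y$ may be infinite-dimensional. There are two kinds of consequences.

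- If $F$ is strictly pseudomonotone, or if $E$ contains no segment, then $E$ is locally acyclic and has the fixed point property. It is also arcwise connected if it is metrizable (Theorem 2).
- In general, the topology of $E$ alone forces parts of $E$ to be convex (Theorem 3). A solution set homeomorphic to the $\sin(1/t)$-continuum has a straight limit arc, and no solution set is a pseudo-arc.

The proof borrows the idea of anchored fixed point equations from Browder [4] and uses Dold's fixed point transfer [6]. The new ingredient is Lemma 5, which bends a ray of improving directions at the points where it runs outside $E$.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real locally convex Hausdorff spaces, $D\subset X$ is nonempty, compact and convex, and $C\ne Y$ is a closed convex cone in $Y$ with $\operatorname{int}C\neq\emptyset$. Thus $C\cap(-\operatorname{int}C)=\emptyset$ and $C+\operatorname{int}C\subset\operatorname{int}C$.

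Neighbourhoods of $0$ in $X$ are taken to be open, convex and symmetric. For each such neighbourhood $B$ there is a *Schauder projection*, that is, a continuous map $\sigma$ of $D$ into a polytope contained in $D$ with $\sigma(x)-x\in B$ for all $x$.

We use Čech cohomology $H^*$ with integer coefficients, its reduced version $\tilde H^*$ and its version $H_c^*$ with compact supports [14, Chapter 6]. It is *continuous*: the cohomology of a downward directed intersection of compact sets is the direct limit of their cohomologies. A nonempty compact set $A$ is *acyclic* if $\tilde H^*(A)=0$. It is *locally acyclic* if every closed neighbourhood $V$ of a point contains a closed neighbourhood $U$ of that point such that $\tilde H^*(V)\to\tilde H^*(U)$ is zero.

We assume that $F:D\times D\to2^Y$ has nonempty values and satisfies the following conditions:

(i) $0\in F(x,x)\subset C$ for all $x\in D$;

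(ii) $F(x,\cdot)$ is $C$-convex, i.e., $tF(x,y)+(1-t)F(x,y')\subset F(x,ty+(1-t)y')+C$ for $t\in[0,1]$;

(iii) $F$ is lower semi-continuous on $D\times D$;

(iv) $F$ is *pseudomonotone*, i.e., $F(x,y)\subset Y\setminus(-\operatorname{int}C)$ implies $F(y,x)\subset Y\setminus\operatorname{int}C$.

For single-valued $F$, condition (iii) is continuity. Condition (iv) holds if $F$ is monotone in the sense of [7], that is, if $F(x,y)+F(y,x)\subset -C$.

**DEFINITION 1.** A pseudomonotone $F$ is *strictly pseudomonotone* if, for $x\ne y$, the inclusion $F(x,y)\subset Y\setminus(-\operatorname{int}C)$ also implies $F(y,x)\not\subset C$.

**REMARK 1.** Let $D=[-1,1]$, $C=\mathbb R^2_+$ and $F(x,y)=(y-x)\,(1,\,-2-\sin 10x)$. Then $F$ is strictly pseudomonotone. However, the scalar problem with weights $(2,1)$ has a disconnected solution set.

**DEFINITION 2.** Put
$$P(x)=\{y\in D: F(x,y)\cap(-\operatorname{int}C)\neq\emptyset\},$$
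so that $E=\{x\in D:P(x)=\emptyset\}$. For points of $D$ we write

- $w\triangleright z$ if $w=(1-t)z+ty$ for some $y\in P(w)$ and $t\in(0,1)$;
- $y\prec_x u$ if $a-b\in\operatorname{int}C$ for some $a\in F(x,u)$ and $b\in F(x,y)$.

Thus $w\triangleright z$ says that $w$ can be improved by moving straight away from $z$. In this notation, (iv) reads
$$F(x,u)\cap\operatorname{int}C\ne\emptyset\ \Longrightarrow\ x\in P(u). \tag{1}$$

**LEMMA 1.**

(a) *$P(x)$ is convex and $x\notin P(x)$. If $y\in P(x)$, then $(1-t)x+ty\in P(x)$ for $t\in(0,1]$.*

(b) *The graph of $P$ is open in $D\times D$. The sets $E$ and $\{(x,y):F(x,y)\subset C\}$ are closed.*

(c) *Let $w\triangleright z$ and $u=(1-\kappa)w+\kappa z$ with $\kappa\in(0,1]$. Then $F(w,u)\subset\operatorname{int}C$. Moreover $z\notin E$, and $u\triangleright z$ if $\kappa<1$.*

*Proof.* Part (a) follows from (i) and (ii), and part (b) from (iii).

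In (c), we have $w=(1-t)u+ty$ for some $t\in(0,1)$ and $y\in P(w)$. Take $b\in F(w,y)\cap(-\operatorname{int}C)$. For every $a\in F(w,u)$, conditions (i) and (ii) give $(1-t)a+tb\in C$, so $a\in\operatorname{int}C$. By (1), $w\in P(u)$. For $\kappa=1$ this gives $z\notin E$, and for $\kappa<1$ it gives $u\triangleright z$. □

**LEMMA 2.** *The set $\{(x,y,u):y\prec_xu\}$ is open in $D^3$. Let $y\prec_x u$ and $v=(1-s)u+sy$ with $s\in[0,1]$.*

(a) *If $s>0$, then $v\prec_xu$.*

(b) *If $F(x,v)\subset\operatorname{int}C$, then $x\in P(u)$.*

*Proof.* Openness follows from (iii). Take $a,b$ as in Definition 2. By (ii), $(1-s)a+sb=b'+c$ with $b'\in F(x,v)$ and $c\in C$. Hence
$$a-b'=s(a-b)+c .$$
This proves (a). If $b'\in\operatorname{int}C$, the same identity gives $a\in\operatorname{int}C$, and (b) follows from (1). □

The next lemma is a form of the fixed point transfer [6]. We include a proof.

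**LEMMA 3.** *Let $Z$ be a contractible compact Hausdorff space, $A\subset Z$ nonempty and closed, and $g:Z\times D\to D$ continuous. Assume that $g(\zeta,\cdot)$ is constant, with value $i(\zeta)$, for each $\zeta\in A$. Let $L\subset D$ be a closed set whose interior in $D$ contains all fixed points of all maps $g(\zeta,\cdot)$, $\zeta\in Z$. Then $i^*:\tilde H^*(L)\to\tilde H^*(A)$ is zero.*

*Proof.* By compactness, there is a neighbourhood $B$ of $0$ such that $w-g(\zeta,w)\in B$ implies $w\in\operatorname{int}_DL$. Let $\sigma:D\to D_0$ be a Schauder projection for $B$. Then $j=\sigma\circ i$ is linearly homotopic to $i$ within $L$.

Regard $D_0$ as a subset of some $\mathbb R^n$, take a retraction $\rho:\mathbb R^n\to D_0$, and put
$$\Theta(\zeta,w)=w-\sigma(g(\zeta,\rho(w))),\qquad (\zeta,w)\in Z\times\mathbb R^n .$$
The map $\Theta$ is proper, and $\rho(w)=w\in\operatorname{int}_DL$ at its zeros. So there is an open ball $\Omega$ centred at $0$ such that $\rho(w)\in L$ on $O=\Theta^{-1}(\Omega)$. The map
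$$\Psi:O\to\Omega\times L,\qquad \Psi(\zeta,w)=(\Theta(\zeta,w),\rho(w)),$$
is proper. Let $\tau$ be the composition
$$H^k(L)\cong H_c^{k+n}(\Omega\times L)\xrightarrow{\ \Psi^*\ }H_c^{k+n}(O)\longrightarrow H_c^{k+n}(Z\times\mathbb R^n)\cong H^k(Z),$$
where the unlabelled arrow is extension by zero. This construction commutes with restriction from $Z$ to $A$.

Over $A$, the substitution $b=w-j(\zeta)$ identifies $O$ with $A\times\Omega$. It turns $\Psi$ into $(\zeta,b)\mapsto(b,\rho(j(\zeta)+b))$. Replacing the second $b$ by $\lambda b$, $0\le\lambda\le1$, gives a proper homotopy to $(\zeta,b)\mapsto(b,j(\zeta))$. Therefore $\tau(\alpha)|_A=j^*\alpha=i^*\alpha$. As $Z$ is contractible, $i^*\alpha$ is zero for $k>0$ and constant for $k=0$. □

## 3. Local structure of solution sets of VEP

**DEFINITION 3.** Put
$$\Sigma=\{(a,e)\in D\times D:\ [e,a]\subset E,\ F(a,e)\subset C\},\qquad \Sigma(e)=\{a:(a,e)\in\Sigma\}.$$

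By Lemma 1(b), $\Sigma$ is closed. For $e\in E$, the set $\Sigma(e)$ contains $e$, and each of its points is joined to $e$ by a segment of solutions.

**THEOREM 1.** *Let $D$ be compact and convex, and let $F$ satisfy* (i)–(iv). *Then $E$ is nonempty, compact and acyclic, and it has the following properties.*

(I) *For every $e\in E$ and every closed neighbourhood $V$ of $\Sigma(e)$ in $E$, there is a closed neighbourhood $U\subset V$ of $e$ in $E$ such that the restriction $\tilde H^*(V)\to\tilde H^*(U)$ is zero. In particular, $V$ contains a closed connected neighbourhood of $e$ in $E$.*

(II) *For every continuous $\varphi:E\to E$ there is $a\in E$ with $(a,\varphi(a))\in\Sigma$. In particular, $[a,\varphi(a)]\subset E$.*

Two lemmas precede the proof.

**LEMMA 4.** *Let $N\supset E$ be open in $D$. There is a continuous $\Phi_N:D\times D\to D$ with the following property. If*
$$w=(1-\lambda)z+\lambda\Phi_N(w,z),\qquad \lambda\in[0,1],$$
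*then $w=z$ or $w\triangleright z$. If moreover $\lambda=1$, then $w\in N$.*

*Proof.* Cover $D\setminus N$ by finitely many open sets $\{w:y_i\in P(w)\}$, $i=1,\dots,l$. Let $\gamma_0,\gamma_1,\dots,\gamma_l$ be a partition of unity subordinate to $N$ and these sets. Put
$$\Phi_N(w,z)=\gamma_0(w)z+\sum_{i=1}^l\gamma_i(w)y_i .$$
Let $t=\lambda(1-\gamma_0(w))$. If $t=0$, then $w=z$. Otherwise $w=(1-t)z+ty$ with $y\in P(w)$, and $t<1$ because $w\notin P(w)$. So $w\triangleright z$. For $\lambda=1$, the inequality $t<1$ means that $\gamma_0(w)>0$, whence $w\in N$. □

The relation $w\triangleright e$ never holds for $e\in E$, but $w\triangleright z$ may hold for points $z$ arbitrarily close to $E$. The next lemma shows that, away from $\Sigma$, nearby solutions can be joined to a common point by segments which avoid all such $z$.

**LEMMA 5.** *Let $K\subset D\times D$ be compact and disjoint from $\Sigma$, and let $B$ be a neighbourhood of $0$. Then there are a continuous $q:D\times D\to D$ and a neighbourhood $B^*\subset B$ of $0$ such that:*

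(a) *$q(w,u)-u\in B$ for all $w,u\in D$;*

(b) *if $(w,u)\in K$, $e\in E\cap(u+B^*)$ and $z\in[e,q(w,u)]$, then $w\triangleright z$ does not hold.*

*Proof.* Write $m_\theta(w,u)=u+\theta(w-u)$. Let $\Gamma$ be the closure of $\{(w,z):w\triangleright z\}$ in $D\times D$, and let $M=K\cap\Gamma$. If $M=\emptyset$, take $q(w,u)=u$ and $B^*$ small. Assume from now on that $M\neq\emptyset$.

*Step 1: the bending points.* By Lemma 1(c) and a passage to the limit using Lemma 1(b),
$$F(m_\theta(w,u),m_{\theta'}(w,u))\subset C\quad\text{for }(w,u)\in\Gamma,\ 0\le\theta'<\theta\le1. \tag{2}$$
Let $(w,u)\in M$. Then $F(w,u)\subset C$ by (2). Since $(w,u)\notin\Sigma$, we get $[u,w]\not\subset E$. As $E$ is closed, there are $\theta\in(0,1)$ and $p\in P(m_\theta(w,u))$. This membership persists under small changes of $\theta$, $w$ and $u$.

By compactness, we obtain compact sets $M_1,\dots,M_k$ with union $M$, points $p_j\in D$ and numbers $\theta_j\in(0,1)$ such that
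$$p_j\in P(m_{\theta_j}(w,u))\quad\text{for }(w,u)\in M_j .$$
After a small perturbation and a renumbering, $\theta_1>\dots>\theta_k$. Put
$$\theta_{k+1}=0,\qquad \kappa_j=1-\theta_{j+1}/\theta_j,\qquad h_j(x,y)=(1-\kappa_j)x+\kappa_jy .$$
Then $0<\kappa_j<1$ for $j<k$, $\kappa_k=1$, and
$$h_j(m_{\theta_j}(w,u),u)=m_{\theta_{j+1}}(w,u). \tag{3}$$

Let $(w,u)\in M_j$ and $x=m_{\theta_j}(w,u)$. By (2) and (3), $F(x,h_j(x,u))\subset C$. By Lemma 1(a), $h_j(x,p_j)\in P(x)$. Hence
$$h_j(x,p_j)\prec_x h_j(x,u). \tag{4}$$
Condition (4) is open in $(x,u)$. So it holds on a compact neighbourhood $X_j\subset D\times D$ of the compact set $\{(m_{\theta_j}(w,u),u):(w,u)\in M_j\}$. Choose open sets $O_j\supset M_j$ in $D\times D$ and a neighbourhood $B_0\subset B$ of $0$ such that, for all $j$,
$$(w,u)\in O_j,\ \ x\in D\cap(m_{\theta_j}(w,u)+B_0)\ \Longrightarrow\ (x,u)\in X_j. \tag{5}$$

*Step 2: the map $q$.* Take a partition of unity $\beta_0,\dots,\beta_k$ on $D\times D$ such that $\beta_j$ vanishes outside $O_j$ for $j\ge1$, and $\beta_0$ vanishes on an open set $O\supset M$. The compact set $K\setminus O$ misses $\Gamma$. After shrinking $B_0$, we therefore have
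$$(w,u)\in K\setminus O,\ \ z\in D\cap(u+B_0)\ \Longrightarrow\ (w,z)\notin\Gamma. \tag{6}$$

We now choose $s_j$ and $B_j$ successively for $j=1,\dots,k$. Given $B_{j-1}$, take $s_j\in(0,1]$ with $s_j(D-D)\subset B_{j-1}$, and put $q_j(u)=u+s_j(p_j-u)$. By (4) and Lemma 2(a), $h_j(x,q_j(u))\prec_xh_j(x,u)$ for $(x,u)\in X_j$. Since $X_j$ is compact, there is a neighbourhood $B_j\subset B_{j-1}$ of $0$ such that
$$h_j(x,q_j(u))\prec_xh_j(x,z)\quad\text{for }(x,u)\in X_j,\ z\in D\cap(u+B_j). \tag{7}$$
Define
$$B^*=B_k,\qquad q(w,u)=\beta_0(w,u)\,u+\sum_{j=1}^k\beta_j(w,u)\,q_j(u).$$
Then $q(w,u)\in u+B_0$, which proves (a).

*Step 3: proof of* (b). Let $w,u,e,z$ be as in (b), and suppose that $w\triangleright z$. Since $z\in u+B_0$, (6) gives $(w,u)\in O$. Call $j\ge1$ *active* if $\beta_j(w,u)>0$. Then $z$ is a convex combination of $e$ and the points $q_j(u)$ with $j$ active.

Remove $q_1(u),\dots,q_k(u)$ from this combination one at a time, renormalizing at each stage. If no weight is left, continue with the point $e$. We obtain points $z_0=z,z_1,\dots,z_k=e$ with
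$$z_{j-1}\in[z_j,q_j(u)],\qquad z_j\in\operatorname{co}\{e,q_{j+1}(u),\dots,q_k(u)\}\subset u+B_j ,$$
and with $z_j=z_{j-1}$ if $j$ is not active. Define
$$x_1=m_{\theta_1}(w,z_0),\qquad x_{j+1}=h_j(x_j,z_j)\quad(j=1,\dots,k).$$
Then $x_{k+1}=e$. By (3), the differences $d_j=x_j-m_{\theta_j}(w,u)$ satisfy
$$d_1=(1-\theta_1)(z_0-u),\qquad d_{j+1}=(1-\kappa_j)d_j+\kappa_j(z_j-u).$$
So all $d_j$ lie in $B_0$. By (5), $(x_j,u)\in X_j$ for every active $j$.

Lemma 1(c) gives $x_1\triangleright z_0$. Assume that $x_j\triangleright z_{j-1}$ for some $j\le k$, and put $v=h_j(x_j,z_{j-1})$. By Lemma 1(c), $F(x_j,v)\subset\operatorname{int}C$. We claim that
$$x_j\in P(x_{j+1}). \tag{8}$$
If $j$ is not active, then $v=x_{j+1}$, and (8) follows from (1). If $j$ is active, put $y=h_j(x_j,q_j(u))$. Then $v\in[x_{j+1},y]$, and $y\prec_{x_j}x_{j+1}$ by (7). So (8) follows from Lemma 2(b).

For $j<k$, the point $x_{j+1}$ lies strictly between $z_j$ and $x_j$. Thus (8) gives $x_{j+1}\triangleright z_j$, and the induction continues. For $j=k$, (8) says that $P(e)\ne\emptyset$. This contradicts $e\in E$. □

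*Proof of Theorem 1.* The set $E$ is compact by Lemma 1(b). If it were empty, we could take $N=\emptyset$ in Lemma 4. Then $\Phi_N(\cdot,z)$ would have no fixed point, contrary to the Schauder–Tychonoff theorem.

(I) Choose $W\supset\Sigma(e)$ open in $D$ with $\overline W\cap E\subset V$. Choose a neighbourhood $B$ of $0$ with $D\cap(e+B)\subset W$. Apply Lemma 5 to $K=(D\setminus W)\times\{e\}$ and $B$. Let $U$ be a closed neighbourhood of $e$ in $E$ contained in $e+B^*$.

Let $N\supset E$ be open in $D$. For $e'\in U$, $t\in[-1,1]$ and $w\in D$, put
$$g(e',t,w)=\begin{cases}-t\,e'+(1+t)\,\Phi_N(w,e'),& t\le0,\\[2pt] \Phi_N\big(w,(1-t)e'+t\,q(w,e)\big),& t\ge0.\end{cases} \tag{9}$$
For $t=-1$ this is the constant $e'$, and for $t=1$ it does not depend on $e'$. So $g$ is a continuous family of self-maps of $D$, parametrized by the cone $Z$ over $U$.

Let $w=g(e',t,w)$. We show that $w\in N\cap W$.

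- If $t\le0$, then $w=e'$ by Lemmas 4 and 1(c).
- If $t\ge0$, put $z=(1-t)e'+tq(w,e)\in e+B$. By Lemma 4, $w\in N$, and $w=z$ or $w\triangleright z$. In the first case $w\in W$ by the choice of $B$. In the second case $w\in W$ by Lemma 5(b).

By Lemma 3, the restriction $\tilde H^*(\overline N\cap\overline W)\to\tilde H^*(U)$ is zero. The set $U$ does not depend on $N$, and the sets $\overline N\cap\overline W$ decrease to $E\cap\overline W$. By continuity, $\tilde H^*(E\cap\overline W)\to\tilde H^*(U)$ is zero. Hence so is $\tilde H^*(V)\to\tilde H^*(U)$.

In degree $0$, this means that every clopen subset of $V$ containing $e$ contains $U$. As $V$ is compact, $U$ lies in the component of $e$ in $V$. This proves (I).

To see that $E$ is acyclic, use (9) with $U=E$ and $q\equiv e$. All fixed points lie in $N$. So $\tilde H^*(\overline N)\to\tilde H^*(E)$ is zero for every $N$, and continuity gives $\tilde H^*(E)=0$.

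(II) Suppose that the graph of $\varphi$ misses $\Sigma$. Then it also misses the diagonal of $D\times D$. Choose a compact neighbourhood $K$ of the graph in $D\times D$ which misses both sets. Choose $B$ with $w-u\notin B$ for all $(w,u)\in K$. Let $q$ and $B^*$ be given by Lemma 5.

Compose $\varphi$ with a Schauder projection. By Tietze's theorem, extend the result to a continuous map $\psi$ of $D$ into the corresponding polytope. If the projection is fine enough, the open set
$$N=\{w\in D:(w,\psi(w))\in\operatorname{int}_{D\times D}K,\ \psi(w)\in E+B^*\}$$
contains $E$. By the Schauder–Tychonoff theorem, there is $w\in D$ with $w=\Phi_N(w,z)$, where $z=q(w,\psi(w))$. By Lemma 4, $w\in N$, and $w=z$ or $w\triangleright z$. The first case contradicts Lemma 5(a) and the choice of $B$. The second contradicts Lemma 5(b). □

**THEOREM 2.** *Let $D$ and $F$ be as in Theorem 1. Assume that $F$ is strictly pseudomonotone, or that $E$ contains no nondegenerate segment. Then $E$ is acyclic, locally acyclic and locally connected, and every continuous self-map of $E$ has a fixed point. If $E$ is metrizable, it is also arcwise connected and locally arcwise connected.*

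*Proof.* Under either assumption, $\Sigma(e)=\{e\}$ for all $e\in E$. In the strict case this holds because $e\in E$ and $a\neq e$ imply $F(a,e)\not\subset C$.

Theorem 1 now gives acyclicity, local acyclicity and the fixed point property. It also shows that every point has arbitrarily small connected neighbourhoods, so $E$ is locally connected. Finally, a locally connected metric continuum is arcwise connected and locally arcwise connected [13, Chapter VIII]. □

**COROLLARY.** *Let $D\subset\mathbb R^n$ be closed and convex, possibly unbounded. Let $T_1,\dots,T_m:D\to\mathbb R^n$ be continuous and strictly pseudomonotone, i.e.,*
$$x\neq y,\ \ \langle T_i(x),y-x\rangle\ge0\ \Longrightarrow\ \langle T_i(y),y-x\rangle>0 .$$
*If the set*
$$E=\{x\in D:\max_i\langle T_i(x),y-x\rangle\ge0,\ \forall y\in D\}$$
*is nonempty and bounded, then it is arcwise connected and locally acyclic, and has the fixed point property.*

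*Proof.* Take $C=\mathbb R^m_+$ and $F(x,y)=(\langle T_i(x),y-x\rangle)_{i\le m}$. Intersect $D$ with a closed ball whose interior contains the compact set $E$. Theorem 2 applies to the solution set $E'\supset E$ of the restricted problem. The points of $E'$ in the open ball belong to $E$, so $E$ is open and closed in $E'$. Since $E'$ is connected, $E'=E$. □

## 4. Convex parts of solution sets of VEP

We now drop strictness. In the language of Jones [10], part (a) below says that $E$ can fail to be aposyndetic at $e$ with respect to $a$ only if $[e,a]\subset E$.

**THEOREM 3.** *Let $D$ and $F$ be as in Theorem 1.*

(a) *Let $a,e\in E$. If every closed connected neighbourhood of $e$ in $E$ contains $a$, then $[e,a]\subset E$.*

(b) *If $E$ has a dense subset $S$ homeomorphic to $[0,\infty)$, then the remainder $R=E\setminus S$ is convex.*

(c) *If $E$ is homeomorphic to the cone over the Cantor set, then all its legs are straight segments.*

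(d) *If $E$ is indecomposable, i.e., not the union of two proper subcontinua, then $E$ is a single point. In particular, $E$ is never a pseudo-arc.*

*Proof.* (a) If $[e,a]\not\subset E$, then $a\notin\Sigma(e)$. Apply Theorem 1(I) with a neighbourhood $V$ that misses $a$.

(b) Let $\gamma:[0,\infty)\to S$ be a homeomorphism. The set $S$ is locally compact and dense in $E$, hence open in $E$. So $\gamma([0,t))$ is open in $E$, while $\gamma([0,t])$ is closed. It follows that a subcontinuum which meets $R$ and contains $\gamma(t_0)$ must contain $\gamma([t_0,\infty))$, and hence all of $R$.

Let $a,e\in R$ be distinct. Every neighbourhood of $e$ meets $S$, so (a) gives $[e,a]\subset E$. If this segment met $S$, it would contain some $\gamma([t_0,\infty))$. An injective path in a segment is monotone and therefore converges, so $R$ would be a single point. Hence $[e,a]\subset R$.

(c) Let $v$ be the vertex and $e\neq v$. The components of $E\setminus\{v\}$ have empty interior in $E$. So every connected neighbourhood of $e$ contains $v$, and (a) gives $[e,v]\subset E$. This segment must be the unique arc from $e$ to $v$.

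(d) Proper subcontinua of an indecomposable continuum have empty interior. So $E$ is convex by (a). A compact convex set with more than one point is cut by a closed hyperplane into two proper subcontinua. Hence $E$ is a point. □

The first example shows that every nonempty finite-dimensional compact convex set occurs in Theorem 3(b), so the segments in Theorem 1 cannot be omitted. Oscillating minimizer paths of convex problems are a known phenomenon; see [3].

**EXAMPLE 1.** Let $Q\subset\mathbb R^n$ be nonempty, compact and convex. Let $s:(0,1]\to Q$ be locally Lipschitz, with every point of $Q$ a cluster point of $s(t)$ as $t\to0$. For each $\lambda\in(0,1]$, choose $\varepsilon_\lambda\in(0,1]$ such that
$$\varepsilon_\lambda|s(t)-s(\lambda)|^2\le(t-\lambda)^2\quad(0<t\le1),\qquad \varepsilon_\lambda|\xi-s(\lambda)|^2\le\lambda^2\quad(\xi\in Q).$$
The function
$$f(t,\xi)=\sup_{0<\lambda\le1}\big[\,2\lambda t-\lambda^2+\varepsilon_\lambda|\xi-s(\lambda)|^2\,\big]$$
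is finite and convex on $\mathbb R^{n+1}$, hence continuous. On $D=[0,1]\times Q$ we have $f(t,\xi)\ge t^2$, with equality exactly when $t=0$ or $\xi=s(t)$.

Let $C=\mathbb R^2_+$, $\mathbf f=(f,\,f-2t)$ and $F(x,y)=\mathbf f(y)-\mathbf f(x)$. Conditions (i)–(iv) hold. By separation, $E$ consists of the minimizers on $D$ of the functions
$$f-2\mu t=(f-t^2)+(t-\mu)^2-\mu^2,\qquad\mu\in[0,1].$$
Therefore
$$E=(\{0\}\times Q)\cup\{(t,s(t)):0<t\le1\}.$$

**REMARK 2.** In Example 1, $F$ is monotone and $C$-concave in $x$. So all hypotheses of [7, Theorems 3 and 4] hold with $G=F$ and $H=\{0\}$. Yet $E$ is not arcwise connected if $Q$ has more than one point. The proof in [7] identifies $E$ with an intersection of scalarized solution sets, whereas scalarization yields a union.

The second example shows that it is not enough to require (iv) only for $x\in E$. In the scalar case this weaker condition already makes $E$ convex.

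**EXAMPLE 2.** Let $D$ be the closed unit ball of $\mathbb R^3$, and let $A\subset\partial D$ be a pseudo-arc. Then $\partial D\setminus A$ is homeomorphic to $\mathbb R^2$. By Tietze's theorem, the map $x\mapsto x/|x|$ on
$$\{x\in D\setminus A:\ 1-|x|\le\tfrac12\operatorname{dist}(x,A)\}$$
extends to a continuous $h:D\setminus A\to\partial D\setminus A$. Let $v(x)$ be the unit vector along $h(x)-x$ for $|x|<1$, and let $v(x)=x$ on $\partial D\setminus A$. Then $v$ is continuous, and the ray $x+\mathbb R_+v(x)$ misses $A$. Hence the continuous function
$$c(x)=\max\Big\{\tfrac12,\ \max_{a\in A}\frac{\langle v(x),a-x\rangle}{|a-x|}\Big\}$$
is less than $1$. Let $C=\{(r,\xi)\in\mathbb R\times\mathbb R^3:r\ge|\xi|\}$ and
$$F(x,y)=\operatorname{dist}(x,A)\,\big(\langle v(x),y-x\rangle,\ c(x)(y-x)\big),$$
with $F(x,y)=0$ for $x\in A$. Conditions (i)–(iii) hold. For $x\notin A$ and small $t>0$ we have $x-tv(x)\in P(x)$, so $E=A$. By the choice of $c$, $F(y,a)\notin\operatorname{int}C$ for all $a\in A$ and $y\in D$. Thus (iv) holds at every solution, but the conclusion of Theorem 3(d) fails.

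**REMARK 3.** The local conclusions above are cohomological. We do not know whether $E$ must be contractible under the hypotheses of Theorem 2. The proofs use joint lower semi-continuity, and they do not cover the merely hemicontinuous data or the non-monotone perturbations allowed in the existence theorems of [7].
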